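\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,fullpage}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Convolution powers of the Pearson IV distribution]{Convolution powers of the Pearson IV distribution: Uniformly fast random variate generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an exact generator for all real convolution powers of the Pearson IV distribution, with expected time bounded uniformly in the power and in both shape parameters. Sums of any number of i.i.d.\ Pearson IV or Student-t variates, and arbitrary increments of the associated L\'evy processes, can therefore be generated in constant expected time.
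\end{abstract}

\maketitle

\section{The Pearson IV distribution and its convolution powers}

For $a>1/2$ and $s\in\RR$, the Pearson IV law has density
\[
f(x)=\frac{\gamma\, e^{s\arctan x}}{(1+x^2)^a},\qquad x\in\RR,
\]
where $\gamma$ is a normalization constant. Let $\varphi$ be its characteristic function. The law is infinitely divisible (Lemma \ref{cf}), so for every real $r>0$ there is a random variable $P^{(r)}_{a,s}$ with characteristic function $\varphi^r$. It is the position at time $r$ of the Pearson IV L\'evy process. For integer $r$, it is a sum of $r$ independent Pearson IV variates.

Devroye and Hill \cite{DH} showed that $P^{(1)}_{a,s}$ can be generated exactly in expected time bounded over all $(a,s)$. We remove the restriction $r=1$. An \emph{operation} is the generation of a uniform $[0,1]$ variate, a comparison or arithmetic operation on real numbers, or an evaluation of $\exp$, $\log$, $\sin$, $\cos$ or $\arctan$. Neither $\gamma$ nor $\varphi$ is assumed to be available.

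\begin{theorem}\label{main}
There are an algorithm and an absolute constant $C$ such that, for every $a>1/2$, $s\in\RR$ and real $r>0$, the algorithm returns a random variate distributed exactly as $P^{(r)}_{a,s}$, and its expected number of operations, set-up included, is at most $C$.
\end{theorem}

The generators of \cite{DH} take time proportional to $r$ for integer $r$ and do not apply to other $r$. The later loopless method of Devroye \cite{Dac} needs a log-concave density that can be evaluated, which is available for $\arctan P^{(1)}_{a,s}$ when $a\ge1$ and $\gamma$ is given. For general $r$, the methods in use for the Student-t case $s=0$ truncate a series \cite{Mas} or invert $\varphi^r$ numerically \cite{MMU}, and are approximate. We know of no earlier uniformly fast exact method, even for $s=0$ and integer $r$.

The difficulty is uniformity. The family has normal and stable limits, its tail index can be arbitrarily close to zero, and an error in $\log\varphi$ gets multiplied by $r$. Sections 2 to 4 show that one increasing function $u$, of explicit order of magnitude, controls all derivatives of $\log\varphi$ beyond the first. Section 5 computes $\log\varphi$ to within a small multiple of $u$. Sections 6 to 8 turn this into a rejection algorithm, and Section 9 lists applications.

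Changing the sign of $s$ reflects the law, so we take $s\ge0$. We write $X\lesssim Y$ or $X=O(Y)$ when $|X|\le CY$, and $X\asymp Y$ when $X\lesssim Y\lesssim X$. \emph{All implied constants are absolute}, except that they may depend on the order of a derivative. Only finitely many orders are used.

\section{The characteristic function}

For $t>0$, put
\[
\alpha=2a-1>0,\qquad D=t\,\frac{d}{dt},\qquad Q(t)=t^2-ist .
\]
The facts in this section are known, and we include a short proof.

\begin{lemma}\label{cf}
The Pearson IV law is infinitely divisible, and $\varphi$ has no zeros. On $(0,\infty)$,
\begin{equation}\label{ode}
D^2\varphi-\alpha D\varphi=Q\varphi .
\end{equation}
As $t\to\infty$, $\varphi(t)$ decays exponentially and $\varphi'(t)/\varphi(t)\to-1$.
\end{lemma}

\begin{proof}
Take Fourier transforms, as tempered distributions, in $((1+x^2)f)'=(s-(\alpha-1)x)f$. This gives $t\varphi''-(\alpha-1)\varphi'=(t-is)\varphi$, so $\varphi$ is smooth on $(0,\infty)$ and satisfies \eqref{ode}. The substitution $\varphi(t)=t^{(\alpha-1)/2}W(2t)$ leads to Whittaker's equation with indices $is/2$ and $\alpha/2$. One solution is asymptotic to $e^{-z/2}z^{is/2}$ in a sector around the positive axis, and another grows exponentially \cite[\S13.14]{DLMF}. Since $\varphi$ is bounded, $W$ is a multiple of the first. This proves the last assertion.

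Let $Y_\theta=\exp(B_\theta-\alpha\theta/2)$, where $B$ is a standard Brownian motion. By \eqref{ode} and It\^o's formula, $\varphi(tY_\theta)\exp(-\frac12\int_0^\theta Q(tY))$ is a local martingale, and it is bounded by one. Stop it at the almost surely finite time $\sigma$ at which $Y$ first equals $\lambda\in(0,1)$. Then
\[
\varphi(t)=\varphi(\lambda t)\,\EXP\exp\Big(\frac{ist}{2}\int_0^\sigma Y-\frac{t^2}{2}\int_0^\sigma Y^2\Big).
\]
The last factor is the characteristic function of a mixture of normal laws. So the law is self-decomposable, hence infinitely divisible, and $\varphi$ has no zeros \cite[Proposition 15.5 and Lemma 7.5]{Sato}.
\end{proof}

\begin{remark}\textsc{references.}
Loh \cite{Loh} expressed $\varphi$ through confluent hypergeometric functions. Kloster \cite{Klo} derives self-decomposability from an exponential functional of Brownian motion and a theorem of Kondo, Maejima and Sato \cite{KMS}, and shows that the law lies in Thorin's class. The stopping argument above is a version of the standard one for such functionals. $\square$
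\end{remark}

\section{A comparison inequality}

Write $\varphi=e^{-\psi}$ with $\psi$ continuous and $\psi(0)=0$, so that $\varphi^r=e^{-r\psi}$. Define
\[
\Psi=\Re\psi,\qquad w=D\psi=u-iv\quad(u,v\text{ real}),\qquad h=Dw-w=t^2\psi''.
\]
Then \eqref{ode} becomes the Riccati equation
\begin{equation}\label{ric}
Dw=w^2+\alpha w-Q,\qquad\text{that is,}\qquad h=w^2+(\alpha-1)w-Q .
\end{equation}
Taking the real part of the first form and differentiating the second, we get
\begin{align}
Du&=(\alpha+2u)u-(|w|^2+t^2),\label{Du}\\
Dh&=(\alpha+2w)h+(w^2-t^2).\label{Dh}
\end{align}
The uniformity in Theorem \ref{main} comes from the resemblance between these two equations.

\begin{lemma}\label{comp}
For all $t>0$ we have $u>0$, $|h|\le u$, and $|D^kh|\lesssim u$ for each $k\ge1$. Hence $t^k|\psi^{(k)}|\lesssim u$ for $k\ge2$. The function $u$ is nondecreasing, the functions $u/t^2$ and $t^{-\alpha}u|\varphi|$ are nonincreasing, and $u\le2\Psi$.
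\end{lemma}

\begin{proof}
By Lemma \ref{cf}, $w\sim t$ at infinity. Integrating \eqref{Du} gives
\begin{equation}\label{uint}
t^{-\alpha}|\varphi(t)|^2u(t)=\int_t^\infty y^{-\alpha}|\varphi(y)|^2\big(|w(y)|^2+y^2\big)\frac{dy}{y},
\end{equation}
so $u>0$. Suppose that $g$ grows at most polynomially and $Dg=(\alpha+2w)g+R$, where $|R|\le C(|w|^2+t^2)$. Then $D(t^{-\alpha}\varphi^2g)=t^{-\alpha}\varphi^2R$. Integrating from $t$ to infinity and comparing with \eqref{uint}, we find $|g|\le Cu$.

Each $D^kh$ is a polynomial in $t$ and $w$, so it grows at most polynomially. By \eqref{Dh}, the choice $g=h$ gives $|h|\le u$. Assume that $|D^jh|\lesssim u$ for $j<k$. Since $u\le|w|$, we have $D^jw=w+h+\dots+D^{j-1}h=O(|w|)$ for $j\le k$. Applying $D^k$ to \eqref{Dh} shows that $g=D^kh$ satisfies the hypothesis above. This completes the induction. Also, $t^k\psi^{(k)}=(D-k+1)\cdots(D-2)h$.

As $Du=u+\Re h$, we have $0\le Du\le2u$, and \eqref{Du} gives $Du\le(\alpha+u)u$. These inequalities are the three monotonicity statements. Finally,
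$\Psi(t)=\int_0^tu(y)\,dy/y\ge u(t)\int_0^t(y/t)^2\,dy/y=u(t)/2$.
\end{proof}

\section{The order of magnitude of $u$}

Define $\tau>0$ by $\tau^2+s\tau=1/8$, so that $\tau\asymp1/(1+s)$. Put $A=1+\alpha$ and $\beta=\min(\alpha,2)$. For $z>0$ and $0<x\le1$, let
\[
\Theta(z)=\sqrt{\frac{z(z+A)^3}{(z+A)^2+s^2}},\qquad
\ell(x)=1+\min\Big(\log\frac1x,\frac1{|\alpha-2|}\Big),\qquad
\rho(x)=|\varphi(\tau x)|,
\]
with $1/0=\infty$. Differentiation shows that
\begin{equation}\label{slope}
1/2\le z\Theta'(z)/\Theta(z)\le2 .
\end{equation}
For $\alpha<1/4$ and $t\le\tau$, we also use
\[
p(t)=\Big(\frac{t}{e^4\tau}\Big)^\alpha,\qquad \omega=\frac{\alpha p}{1-p}=-D\log(1-p).
\]
Here $\omega(t)\le\omega(\tau)=\alpha/(e^{4\alpha}-1)\le1/4$ and $\omega(\tau)\asymp1$. Moreover,
\begin{equation}\label{omega}
0<D\log\omega=\alpha+\omega\le1/2 .
\end{equation}

\begin{lemma}\label{size}
\begin{enumerate}
\item[(i)] If $t\ge\tau$ or $\alpha\ge4$, then $\Theta(u(t))\asymp t$. In particular, $u(\tau)\gtrsim A^{-3}$, and $u(\tau)\asymp1$ when $\alpha<4$.
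\item[(ii)] If $t\le\tau$ and $1/4\le\alpha<4$, then $u(t)\asymp(t/\tau)^\beta\ell(t/\tau)$.
\item[(iii)] If $t\le\tau$ and $\alpha<1/4$, then $u(t)\asymp\omega(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The real and imaginary parts of \eqref{ric}, together with $|h|\le u$, give
\begin{equation}\label{local}
u(u+\alpha-2)\le t^2+v^2\le u(u+\alpha),\qquad |st-(2u+\alpha-1)v|\le u .
\end{equation}

(i) Let $\nu=u+A$. Then $st\le2\nu|v|+u$, so $t^2+(st/\nu)^2\lesssim u\nu$. This says that $t\lesssim\Theta(u)$.

If $u+\alpha\ge4$, then $\nu'=2u+\alpha-1$ is at least $\max(u+3,3\nu/5)$, and $v^2\le2(st/\nu')^2+u$. Thus
\[
u\nu/5\le u(u+\alpha-3)\le t^2+2(st/\nu')^2,
\]
which gives $\Theta(u)\lesssim t$. If $u+\alpha<4$, then $\alpha<4$ and $t\ge\tau$, so $\Theta(u)\le\Theta(4)\lesssim\tau\le t$.

The statements on $u(\tau)$ follow from $\Theta(z)^2\lesssim zA^3\tau^2$ for $z\le1$, and from \eqref{slope} and $\Theta(1)\asymp\tau$ for $\alpha<4$.

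In the other two cases, write $t=\tau x$. By (i) and \eqref{local}, $|w(\tau)|\lesssim1$. Also, $|Q(\tau y)|\le y/8$ for $y\le1$. Integrating $D(t^{-\alpha}D\varphi)=t^{-\alpha}Q\varphi$ from $t$ to $\tau$, we obtain
\begin{equation}\label{lin}
|w(t)|\rho(x)=|D\varphi(t)|\le Cx^\alpha\rho(1)+\frac18\int_x^1(x/y)^\alpha\rho(y)\,dy .
\end{equation}

(ii) Integrate \eqref{lin} over $(0,1)$ against $dx/x$, using $\rho\le1$. This gives $1-\rho(1)\le4C\rho(1)+1/2$. As $\rho$ is nonincreasing, $\rho\asymp1$ on $(0,1]$. By \eqref{uint},
\[
u(t)\asymp x^\alpha\Big(1+\int_x^1y^{-\alpha}\big(|w(\tau y)|^2+\tau^2y^2\big)\frac{dy}y\Big).
\]
If $\alpha\le3/2$, then \eqref{lin} gives $|w(t)|\lesssim x^{\min(\alpha,1)}(1+\log(1/x))$. The integral is then $O(1)$, because $2\min(\alpha,1)-\alpha\ge1/4$. If $\alpha>3/2$, then \eqref{lin} gives $|w(t)|\lesssim x$, and \eqref{local} gives $st\lesssim|w(t)|$. Hence $|w(t)|^2+t^2\asymp x^2$. In both cases,
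\[
u(t)\asymp x^\alpha\Big(1+\int_x^1y^{1-\alpha}\,dy\Big)\asymp x^\beta\ell(x).
\]

(iii) Let $S$ be the maximum of $x^{-\alpha}|D\varphi(\tau x)|$ on $[x_0,1]$, where $x_0>0$. On that interval, $\rho(y)\le\rho(1)+S\log(1/y)$. Since $\int_0^1y^{-1/4}\log(1/y)\,dy=16/9$, \eqref{lin} yields $S\le O(\rho(1))+2S/9$. As $x_0$ is arbitrary, $u(t)\rho(x)\lesssim x^\alpha\rho(1)$ on $(0,1]$. Lemma \ref{comp} gives the reverse bound $u(t)\rho(x)\ge x^\alpha u(\tau)\rho(1)$. Therefore $-x\rho'(x)=u(t)\rho(x)\asymp x^\alpha\rho(1)$. Integration gives $\rho(x)\asymp\rho(1)(1+(1-x^\alpha)/\alpha)$, and so
\[
u(t)\asymp\frac{\alpha x^\alpha}{\alpha+1-x^\alpha}\asymp\frac{\alpha x^\alpha}{e^{4\alpha}-x^\alpha}=\omega(t).\qedhere
\]
\end{proof}

Combine Lemma \ref{size} with \eqref{slope} and with $\ell(x)\le\ell(x')(1+\log(x'/x))$ for $x\le x'$. For $t\le t'$, this gives
\begin{align}
u(t)&\lesssim(t/t')^{1/2}u(t')&&\text{if $t\ge\tau$ or $\alpha\ge4$},\label{grow1}\\
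u(t)&\lesssim(t/t')^{1/8}u(t')&&\text{if $t\ge\tau$ or $\alpha\ge1/4$}.\label{grow2}
\end{align}

\begin{lemma}\label{inv}
Given $z>0$, a point $t$ with $u(t)\asymp z$ can be found in $O(1)$ operations.
\end{lemma}

\begin{proof}
If $\alpha\ge4$, take $t=\Theta(z)$. If $\alpha<4$ and $z\ge1$, take $t=\max(\tau,\Theta(z))\asymp\Theta(z)$. If $1/4\le\alpha<4$ and $z<1$, take $t=\tau x$ with $x=(z/\ell(z))^{1/\beta}$. Here $\log(1/x)\asymp\log(1/z)$, so $\ell(x)\asymp\ell(z)$. If $\alpha<1/4$ and $z<1$, solve $\omega(t)=z\,\omega(\tau)$ in closed form. In each case, the claim follows from Lemma \ref{size} and \eqref{slope}.
\end{proof}

\section{Computing the exponent}

\begin{lemma}\label{eval}
Given $t>0$ and $0<\delta\le1/4$, one can compute a number $\widehat\psi$ with $|\widehat\psi-\psi(t)|\le\delta u(t)$ in $O(\delta^{-1/4})$ operations.
\end{lemma}

\begin{proof}
Let $J=15$, let $Z$ exceed a sufficiently large absolute constant, and put $n=\lceil(J+6)\log_2Z\rceil$. We compute $\psi(t)$ with error $O(Z^{3-J}u(t))$ in $O(Z^3)$ operations. Taking $Z$ to be a large multiple of $\delta^{-1/12}$ then proves the lemma. We will use the fact that every solution $\xi$ of \eqref{ode} satisfies
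\begin{equation}\label{energy}
D\big(t^{-\alpha}\Re(\bar\xi D\xi)\big)=t^{-\alpha}\big(|D\xi|^2+t^2|\xi|^2\big)\ge0 .
\end{equation}

\smallskip\noindent
\emph{Step 1: $w(t)$, when $\Lambda=\max(\alpha,|Q(t)|^{1/2})\ge Z$.}
Put $\kappa=(\alpha-1)/2$ and $F=w+\kappa$. By \eqref{ric}, $F^2=\kappa^2+Q+h$. Here $|\kappa^2+Q|\asymp\Lambda^2$, $\Re(\kappa^2+Q)>0$ and $|h|\le u\le|F|+1/2$. Hence $|F|\asymp\Lambda$ and $|w|\lesssim\Lambda$. Since $\Re F\ge-1/2$, $F$ is the principal square root of $F^2$, and $\Re F\asymp\Lambda$. Lemma \ref{comp} gives $|D^kF|\lesssim\Lambda$.

Near $t$, define
\[
w_0=0,\qquad w_{j+1}=-\kappa+\sqrt{\kappa^2+Q+(D-1)w_j}.
\]
The errors $e_j=w-w_j$ satisfy
\[
(D-1)e_0=h,\qquad e_{j+1}=F\Big(1-\sqrt{1-F^{-2}(D-1)e_j}\Big).
\]
Suppose that $(D-1)e_j$ and its $D$-derivatives are $O(u\Lambda^{-j})$, as is the case for $j=0$. Then $F^{-2}(D-1)e_j$ and its $D$-derivatives are $O(u\Lambda^{-j-2})$, which is $O(1/Z)$. By the chain rule, $e_{j+1}$ and its $D$-derivatives are $O(u\Lambda^{-j-1})$. Induction gives $|w_J-w|\lesssim Z^{-J}u$. Since $w_J$ is a fixed expression in $t,\alpha,s$ built from arithmetic operations and square roots, it costs $O(1)$ operations.

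\smallskip\noindent
\emph{Step 2: $w(t)$, when $\Lambda<Z$ and $t\ge\tau$.}
Let $t_Z$ be the positive solution of $|Q(t_Z)|=Z^2$, a quadratic equation in $t_Z^2$. As $|Q(y)|/y$ increases and $|Q(\tau)|\ge1/12$, we have $t_Z/\tau\le12Z^2$. On $[\tau,t_Z]$, Lemma \ref{size}(i), Step 1, monotonicity and \eqref{local} give
\begin{equation}\label{mid}
Z^{-3}\lesssim u\le|w|\lesssim Z .
\end{equation}
Approximate $w(t_Z)$ by Step 1. Then move down to $t$ in $O(Z\log Z)$ moves, each of length at most $1/Z$ on the logarithmic scale, as follows.

Suppose that at $t'$ we hold $\widehat w$ with $|\widehat w-w(t')|\le\epsilon u(t')$, where $\epsilon<1$. Let $\xi$ solve \eqref{ode} with $\xi(t')=1$ and $D\xi(t')=-\widehat w$. Since $\Re\widehat w>0$, \eqref{energy} shows that $\Re(\bar\xi D\xi)<0$ on $(0,t']$. On that interval, therefore, $|\xi|\ge1$ and $\widetilde w=-D\xi/\xi$ has positive real part. By \eqref{ric}, the difference $e=\widetilde w-w$ satisfies $De=(\alpha+w+\widetilde w)e$. Unless $e\equiv0$, it follows that
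\[
D\log|e|\ge\alpha+u\ge D\log u .
\]
So $|\widetilde w-w|\le\epsilon u$ on all of $(0,t']$: earlier errors are not amplified.

It remains to evaluate $\widetilde w$ at the next point. The vector $(\xi,D\xi/Z)$ at $t'\exp(\zeta)$ is an entire function of $\zeta$. For $|\zeta|\le2/Z$, it solves a linear system with matrix $O(Z)$ and initial value $O(1)$, so it is $O(1)$ by Gr\"onwall's inequality. Its Taylor polynomial of degree $n$ thus has error $O(2^{-n})$ for $|\zeta|\le1/Z$. The coefficients follow recursively from the system in $O(n^2)$ operations. By \eqref{mid} and $|\xi|\ge1$, one move increases $\epsilon$ by $O(Z^42^{-n})=O(Z^{-J-2})$. We obtain $w(t)$ with error $O(Z^{-J}u(t))$ in $O(Z\log^3Z)$ operations.

\smallskip\noindent
\emph{Step 3: $\psi(t)$, when $\alpha<Z$ and $t=\tau x\le\tau$.}
Equation \eqref{ode} has the solution $\xi=x^\alpha b(x)$, where $b(x)=\sum_{j\ge0}b_jx^j$ and
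\[
b_{-1}=0,\qquad b_0=1,\qquad j(j+\alpha)b_j=-is\tau b_{j-1}+\tau^2b_{j-2}.
\]
Each partial sum $S$ of $\sum_{j\ge1}2^j|b_j|$ satisfies $S\le(2s\tau+\tau^2)(1+S)\le(1+S)/4$. So $|b-1|\le1/3$ on the disc of radius $2$, and the $j$-th Taylor coefficients of $b$ and $b^{-2}$ are $O(2^{-j})$.

Put $\Delta=w(\tau)+\alpha+b'(1)/b(1)$. As $t^{-\alpha}\Re(\bar\xi D\xi)\to0$ at the origin, \eqref{energy} gives $\Re(\alpha+b'(1)/b(1))\ge0$. Thus $u(\tau)\le\Re\Delta\le|\Delta|\lesssim Z$.

The Wronskian $\varphi D\xi-\xi D\varphi$ equals $c_0x^\alpha$, where $c_0=\varphi(\tau)b(1)\Delta$. Integrate $D(\varphi/\xi)=-c_0x^{-\alpha}b^{-2}$ from $x$ to $1$ and multiply by $\xi$. Letting $x\to0$ in the result shows that $c_0=\alpha$. Hence
\begin{equation}\label{small}
\varphi(t)=\alpha\,b(x)\left[\frac{x^\alpha}{b(1)^2\Delta}+\int_x^1\frac{(x/y)^\alpha}{b(y)^2}\,\frac{dy}y\right].
\end{equation}
In this formula, take $w(\tau)$ from Step 2 and truncate the series of $b$ and $b^{-2}$ at degree $n$. The integrals $\int_x^1(x/y)^\alpha y^{j-1}dy$ are elementary, and they are at most $x^\beta$ for $j\ge3$.

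The bracket in \eqref{small} has modulus $\asymp\rho(x)/\alpha$. Its first term has modulus $\asymp x^\alpha\rho(1)/\alpha$ and is computed with relative error $O(Z^{-J})$, since $|\Delta|\ge u(\tau)\gtrsim Z^{-3}$. Its second term is computed with error $O(2^{-n}x^\beta)$, and $\rho(1)/\alpha\asymp1/|\Delta|\gtrsim1/Z$. The factor $b(x)$ has relative error $O(2^{-n}x^2)$. The relative error in $\varphi(t)$ is therefore
\[
\lesssim Z^{-J}\Big(x^\beta\frac{\rho(1)}{\rho(x)}+x^2\Big)\le2Z^{-J}\frac{u(t)}{u(\tau)},
\]
by the monotonicity statements in Lemma \ref{comp}. This is both $O(Z^{-J})$ and $O(Z^{3-J}u(t))$.

To identify the branch of the logarithm, note that $|\arg b|<0.34$. The two terms in the bracket have arguments at most $\pi/2+0.68$ and $0.68$ in absolute value. These bounds add up to less than $\pi$, so the argument of the sum lies between those of the terms. Hence $|\arg\varphi|<2.6$ on $(0,\tau]$. By continuity, $-\psi$ is the principal logarithm of $\varphi$ there. Taking the principal logarithm of our approximation gives $\psi(t)$ with error $O(Z^{3-J}u(t))$.

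\smallskip\noindent
\emph{Step 4: $\psi(t)$ in the remaining cases.}
Put $\sigma=\tau$ if $\alpha<Z$ and $\sigma=0$ if $\alpha\ge Z$, and let $t>\sigma$. We have $D(\psi-w)=-h$, and $h/t$ is integrable at the origin. So $w$ has a limit there, which is zero because $\psi$ is bounded near the origin. Thus $(\psi-w)(0+)=0$, while $(\psi-w)(\tau)$ is supplied by Steps 2 and 3 when $\sigma=\tau$.

Let $t_1=\max(\sigma,Z^{-2J}t)$. By \eqref{grow1}, $\int_\sigma^{t_1}|h|\,dy/y\lesssim Z^{-J}u(t)$. Therefore
\[
\psi(t)=(\psi-w)(\sigma)+w(t_1)+\int_{t_1}^t\psi'(y)\,dy+O(Z^{-J}u(t)).
\]
Cut $[t_1,t]$ into $O(Z\log Z)$ cells whose endpoints have ratio at most $1+1/Z$. On each cell, interpolate $\psi'(y)=w(y)/y$ by a polynomial at $J$ equally spaced points, with $w$ taken from Step 1 or 2. Since $y^{J+1}|\psi^{(J+1)}(y)|\lesssim u(y)$, the interpolant has error $O(Z^{-J}u(y)/y)$. By \eqref{grow1}, its integral has error $O(Z^{-J}u(t))$. The total cost is $O(Z^2\log^4Z)=O(Z^3)$.
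\end{proof}

\begin{remark}\textsc{numerical ingredients.}
Step 1 is a form of the Liouville--Green expansion, and Step 3 combines a Frobenius series with reduction of order; see Olver \cite{Olv}. Agocs and Barnett \cite{AB} switch between a Riccati iteration and a conventional solver to treat oscillatory equations at a cost independent of the frequency. What Lemma \ref{comp} adds is an error bound proportional to $u$, for all parameters at once. $\square$
\end{remark}

\section{A dominating curve}

Fix $r>0$. Applying Lemma \ref{inv} with $z$ a large absolute multiple of $1/r$, we find $t_*$ such that $u_*=u(t_*)$ satisfies
\begin{equation}\label{tstar}
10\le ru_*\lesssim1 .
\end{equation}
Using Lemma \ref{eval} with $\delta=1/4$, set
\begin{equation}\label{mu}
\mu=-\frac{\Im\big(\widehat\psi(2t_*)-\widehat\psi(t_*)\big)}{t_*},\qquad
\chi(t)=\psi(t)+i\mu t,\qquad \Phi=e^{-r\chi}.
\end{equation}
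Then $\Phi$ is the characteristic function of $P^{(r)}_{a,s}-r\mu$. We have $|\psi''|\le u_*/t_*^2$ on $[t_*,\infty)$, $u(2t_*)\le4u_*$ and $\Re\psi'(t_*)=u_*/t_*$. It follows that
\begin{equation}\label{center}
|\chi'(t_*)|\lesssim u_*/t_* .
\end{equation}

Let $L(y)=\min(y,1/y)^{1/8}$ and $m(y)=\max(y,1/y)^{1/2}$. When $\alpha<1/4$, put $t_0=\min(\tau,t_*)$. By Lemma \ref{size}(iii) and \eqref{tstar}, there is an absolute constant $c>0$ with $2c\,\omega\le u$ and $cr\omega\le1/2$ on $(0,t_0]$. Let $K=cr\omega(1-p)^{cr}$ on $(0,t_0]$, and $K=0$ beyond $t_0$. Define
\begin{equation}\label{H}
H(t)=\begin{cases}
L(t/t_*),&\alpha\ge1/4,\\
L(t/t_*)+L(t/t_0)+K(t),&\alpha<1/4.
\end{cases}
\end{equation}

With respect to $dt/t$, each $L$ term has mass $16$. Since $K=-D(1-p)^{cr}$ on $(0,t_0)$, it has mass $q=1-(1-p(t_0))^{cr}$. So $M=\int_0^\infty H(t)\,dt/t\le33$. If $U$ is uniform on $[0,1]$ and the sign is chosen at random, the three components are generated by
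\[
t_*U^{\pm8},\qquad t_0U^{\pm8},\qquad e^4\tau\big(1-(1-qU)^{1/(cr)}\big)^{1/\alpha}.
\]
A variate with density $H(t)/(Mt)$ thus costs $O(1)$ operations.

\begin{lemma}\label{dom}
For all $t,y>0$:
\begin{enumerate}
\item[(i)] $H(ty)\le2m(y)H(t)$;
\item[(ii)] $|D^k\Phi(t)|\lesssim H(t)$ for $1\le k\le4$;
\item[(iii)] for $0<\delta\le1/4$, $\Phi(t)$ can be computed with error $O(\delta H(t))$ in $O(\delta^{-1/4})$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Clearly $L(ty)\le m(y)L(t)$. On $(0,t_0)$, $D\log K=\alpha+\omega-cr\omega$ lies in $[-1/2,1/2]$. Hence $K(ty)\le m(y)K(t)$, except when $ty\le t_0<t$. In that case,
$K(ty)\le K(t_0)(t_0/(ty))^{1/2}\le m(y)L(t/t_0)$.

(ii) and (iii). Put
\[
g(t)=u(t)+\frac{u_*t}{t_*}+t\,\Big|\int_t^{t_*}\frac{u(y)}{y^2}\,dy\Big| .
\]
By \eqref{center} and $|\chi''|\le u/t^2$, we have $|D\chi|\lesssim g$. Since $D^2\chi=D\chi+h$, Lemma \ref{comp} gives $|D^k\chi|\lesssim g$ for $1\le k\le4$. Hence $|D^k\Phi|\lesssim rg(1+rg)^3e^{-r\Psi}$. Replacing $\psi$ by $\widehat\psi$ changes $\Phi$ by at most
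\[
e^{-r\Psi}(e^{\delta ru}-1)\le\delta ru\,e^{-r\Psi/2},
\]
because $u\le2\Psi$. Both claims thus follow from
\begin{equation}\label{goal}
rg(1+rg)^3e^{-r\Psi}+ru\,e^{-r\Psi/2}\lesssim H .
\end{equation}

If $t\ge t_*$, then Lemma \ref{comp} and \eqref{tstar} give $rg\lesssim(t/t_*)^2$ and $r\Psi\ge10\log(t/t_*)$. So the left side of \eqref{goal} is $O((t/t_*)^{-2})$.

If $t<t_*$, then $rg\lesssim ru_*\lesssim1$, and it suffices to bound $rg\,e^{-r\Psi/2}$. When $\alpha\ge1/4$ or $t\ge\tau$, \eqref{grow2} gives $rg\lesssim(t/t_*)^{1/8}$. Otherwise $\alpha<1/4$ and $t<t_0$. Split the integral in $g$ at $t_0$. Use Lemma \ref{size}(iii) and \eqref{omega} below $t_0$, and \eqref{grow2} above it. This yields
\[
rg(t)\lesssim r\omega(t)+(t/t_*)^{1/8}.
\]
Finally, $\Psi(t)\ge2c\int_0^t\omega(y)\,dy/y=-2c\log(1-p(t))$, so $r\omega\,e^{-r\Psi/2}\le K/c$.
\end{proof}

\section{Bounding and approximating the density}

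Since $\Phi$ is integrable, $P^{(r)}_{a,s}-r\mu$ has a continuous density, which we call $f_r$.

\begin{lemma}\label{dens}
There are absolute constants $C_1$ and $C_2$ such that, for all $x\ne0$,
\[
R(x)=\frac{|x|f_r(x)}{C_1H(1/|x|)}\le1,
\]
and, for every integer $N\ge2$, a number $R_N(x)$ with $|R_N(x)-R(x)|\le C_2N^{-5/2}$ can be computed in $O(N^2\log N)$ operations.
\end{lemma}

\begin{proof}
Let $x>0$, $G(y)=\Phi(y/x)$ and $\eta=H(1/x)$. By Fourier inversion,
\begin{equation}\label{four}
\pi xf_r(x)=\Re\int_0^\infty G(y)e^{-iy}\,dy .
\end{equation}
The same formula with $\overline G$ gives $\pi xf_r(-x)$, and every estimate below holds for $\overline G$ as well. By Lemma \ref{dom},
\begin{equation}\label{Gk}
|G^{(k)}(y)|\lesssim\eta\,m(y)\,y^{-k},\qquad1\le k\le4 .
\end{equation}
In particular, $|G(y)-G(y')|\lesssim\eta y^{-1/2}$ for $y\le y'\le1$. As $G$ and its derivatives vanish at infinity, four integrations by parts give, for $N\ge1$,
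\begin{equation}\label{parts}
\int_N^\infty G(y)e^{-iy}\,dy=e^{-iN}\sum_{k=0}^3(-i)^{k+1}G^{(k)}(N)+O(\eta N^{-5/2}).
\end{equation}

Take $N=1$. The integral over $(1,\infty)$ is $-ie^{-i}G(1)+O(\eta)$, and the integral over $(0,1)$ is $(ie^{-i}-i)G(1)+O(\eta)$. Therefore
\[
\pi xf_r(\pm x)=\pm\Im G(1)+O(\eta).
\]
Adding these two equations and using $f_r\ge0$, we get $xf_r(\pm x)\lesssim\eta$. This is the first claim.

Now let $N\ge2$. Form the grid $N(1+1/N)^{-j}$, $j=0,1,\dots$, down to its first point $y'\le N^{-5}$. It has $O(N\log N)$ cells. On each cell, interpolate $G$ by a cubic at four equally spaced points, including the endpoints. Take the values from Lemma \ref{dom}(iii) with $\delta=N^{-4}$, at a cost of $O(N)$ each. By \eqref{Gk} and Lemma \ref{dom}(i), the interpolant has error $O(N^{-4}\eta\,m(y))$. Its product with $e^{-iy}$ can be integrated in closed form, and this gives the integral over $(y',N)$ with error $O(\eta N^{-5/2})$.

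On $(0,y')$, replace $G$ by the computed value of $G(y')$. The error is $O(\eta\sqrt{y'})=O(\eta N^{-5/2})$. The cell ending at $N$ has length between $1/2$ and $1$, so its cubic also gives $G(N),\dots,G'''(N)$ with error $O(\eta N^{-7/2})$. Inserting these in \eqref{parts}, we obtain \eqref{four} with total error $O(\eta N^{-5/2})$.
\end{proof}

\section{Putting the generator together}

The algorithm uses rejection. It refines the acceptance probability only until the decision is certain.

\begin{algorithm}[H]
\caption{Generator for $P^{(r)}_{a,s}$, for $a>1/2$, $s\ge0$, $r>0$}\label{alg}
\begin{algorithmic}[1]
\State compute $t_*$, $\mu$ and the parameters of $H$ from \eqref{tstar}, \eqref{mu} and \eqref{H}
\Repeat
\State generate $T$ with density $H(t)/(Mt)$, a random sign $S$, and $V$ uniform on $[0,1]$
\State $X\gets S/T$, $N\gets1$
\Repeat
\State $N\gets2N$; compute $R_N(X)$ as in Lemma \ref{dens}
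\Until{$|V-R_N(X)|>C_2N^{-5/2}$}
\Until{$V<R_N(X)$}
\State \textbf{return} $X+r\mu$ \Comment{distributed as $P^{(r)}_{a,s}$}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main}]
The set-up and each proposal take $O(1)$ operations. The inner loop halts whenever $V\ne R(X)$, hence almost surely. When it halts, $V<R_N(X)$ if and only if $V<R(X)$.

The proposal $X$ has density $H(1/|x|)/(2M|x|)$, and the product of this density with $R(x)$ is $f_r(x)/(2MC_1)$. Since $R\le1$, the accepted value has density exactly $f_r$. The expected number of outer iterations is $2MC_1\le66C_1$.

The inner loop continues past the value $N$ only if $|V-R(X)|\le2C_2N^{-5/2}$. Given $X$, this has probability at most $4C_2N^{-5/2}$. The expected cost of one outer iteration is thus
\[
\lesssim1+\sum_{N=2,4,8,\dots}N^{-5/2}\cdot N^2\log N\lesssim1 .
\]
The outer iterations are i.i.d.\ and their number is a stopping time, so Wald's identity completes the proof.
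\end{proof}

\begin{remark}\textsc{related methods.}
Deciding a rejection step from converging approximations is Devroye's series method \cite[Chapter IV]{Dbook}. He also combined rejection with Fourier inversion \cite{Dcf}, \cite[Chapter XIV]{Dbook}, and generated sums of uniform variates in constant expected time \cite{Dsum}. His general method for characteristic functions evaluates $\varphi$ exactly and uses a dominating curve of the form $\min(c_1,c_2/x^2)$. No such curve exists here when $a<1$. Chi \cite{Chi} generates a wide class of nonnegative infinitely divisible laws exactly from their L\'evy densities. $\square$
\end{remark}

\begin{remark}\textsc{the constants.}
Algorithm \ref{alg} contains finitely many absolute constants. No compactness argument is used, so admissible values can be traced through the proofs. We have not computed them or implemented the algorithm, and we expect the resulting $C$ to be large. For $r=1$ and small integer $r$, the generators of \cite{DH} remain the practical choice. $\square$
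\end{remark}

\section{Sums and L\'evy processes}

Theorem \ref{main} has the following consequences. In each of them the output is exact, and the implied constant depends on no parameter.

\begin{enumerate}
\item[(i)] The sum of $n$ i.i.d.\ Pearson IV variates can be generated in expected time $O(1)$, by taking $r=n$. The same holds for a given random number of terms that is independent of the summands.
\item[(ii)] The Pearson IV L\'evy process can be generated at arbitrary times $0=r_0<r_1<\dots<r_k$ in expected time $O(k)$, by adding independent copies of $P^{(r_j-r_{j-1})}_{a,s}$. This order is optimal, since $k$ numbers must be returned.
\item[(iii)] A Student-t variate with $\nu>0$ degrees of freedom is distributed as $\sqrt\nu\,P^{(1)}_{(\nu+1)/2,\,0}$. So (i) and (ii) hold for Student-t sums and for the Student--L\'evy process, uniformly in $\nu$. In particular, the driving noise of the regression model in \cite{MMU} can be simulated on any time grid without truncation or inversion error.
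\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AB} F.J. Agocs and A.H. Barnett. An adaptive spectral method for oscillatory second-order linear ODEs with frequency-independent cost. \emph{SIAM Journal on Numerical Analysis}, 62:295--321, 2024.

\bibitem{Chi} Z. Chi. On exact sampling of nonnegative infinitely divisible random variables. \emph{Advances in Applied Probability}, 44:842--873, 2012.

\bibitem{Dbook} L. Devroye. \emph{Non-Uniform Random Variate Generation}. Springer-Verlag, New York, 1986.

\bibitem{Dcf} L. Devroye. An automatic method for generating random variates with a given characteristic function. \emph{SIAM Journal on Applied Mathematics}, 46:698--719, 1986.

\bibitem{Dsum} L. Devroye. Generating sums in constant average time. In \emph{Proceedings of the 1988 Winter Simulation Conference}, pages 425--431, 1988.

\bibitem{Dac} L. Devroye. The acceptance-complement method revisited. arXiv:2607.21275, 2026.

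\bibitem{DH} L. Devroye and J.R. Hill. The Pearson IV distribution: Random variate generation and applications. arXiv:2605.01586, 2026.

\bibitem{Klo} T.K. Kloster. A characterization and closure property of Thorin's class. arXiv:2611.01058, 2026.

\bibitem{KMS} H. Kondo, M. Maejima and K. Sato. Some properties of exponential integrals of L\'evy processes and examples. \emph{Electronic Communications in Probability}, 11:291--303, 2006.

\bibitem{Loh} W.-L. Loh. On the characteristic function of Pearson type IV distributions. In \emph{A Festschrift for Herman Rubin}, IMS Lecture Notes--Monograph Series 45, pages 171--179, 2004.

\bibitem{Mas} T. Massing. Simulation of Student--L\'evy processes using series representations. \emph{Computational Statistics}, 33:1649--1685, 2018.

\bibitem{MMU} H. Masuda, L. Mercuri and Y. Uehara. Student t-L\'evy regression model in YUIMA. arXiv:2403.12078, 2024.

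\bibitem{Olv} F.W.J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, New York, 1974.

\bibitem{DLMF} F.W.J. Olver et al., editors. \emph{NIST Digital Library of Mathematical Functions}. \texttt{https://dlmf.nist.gov/}.

\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
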